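# Quantitative information flow, k rows at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Boreale, Pampaloni and Paolini on the error probability of a Bayesian eavesdropper read the channel matrix two rows at a time. We determine how much can be gained by reading $k$ rows at a time. Consider two systems with the same $K$ distinguishable secrets and the same prior, whose restrictions to any $k$ secrets are equivalent, where $2\le k\le K$. Whatever success probability $n$ observations of one system give against a view, $O(n\log K/\log k)$ observations of the other give too, up to any fixed additive error. Two sparse datasets show that this factor has the optimal order. For large $k$ and vanishing excess error we find the exact worst-case factor, and it depends on what the attacker wants to learn. If $R$ is fixed and $k^{2R}\ll K\ll k^{2R+2}$, it is $R+1$ for the secret itself, $2R+1$ for partitions of the secrets, and $hR+1$ for probabilistic views with a fixed number $h\ge2$ of values.

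**Keywords:** quantitative information flow, statistical attacks, views, sparse datasets, approximate inclusion-exclusion.

## 1 Introduction

A system exposed to a statistical attack is safe only as long as the attacker has few observations, so an assessment should say how many observations it withstands. Boreale, Pampaloni and Paolini [5] study this question for systems modelled as noisy channels. They allow the attacker to target a *view*, that is, a possibly randomized property of the secret. For a system with $K$ indistinguishability classes, their bounds take effect after a number of observations of order $(\log K)/\rho$, where $\rho$ is the least Chernoff information between two distinct rows of the channel matrix. Their analysis of sparse datasets is based on the similarity between two records.

All these bounds depend on the matrix only through pairs of rows. To see what this misses, take the following procedures, where `s` is a uniformly distributed 128-bit secret.

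```
P1(s): with probability 1/2 output s, otherwise output -1
P2(s): draw a uniform 128-bit vector a; output (a, a·s mod 2)
```

On any two secrets they behave alike: half of the time the output tells the secrets apart, and otherwise it says nothing. Yet ten runs of P1 disclose the secret with probability above $0.999$, while after a hundred runs of P2 it can be guessed with probability at most $2^{-28}$. No pairwise analysis can notice the difference. Three rows are enough to separate P1 from P2, and one may hope that triples, or $k$-tuples, lead to accurate assessments in general.

In this paper we measure how far that hope is justified. Call two systems *$k$-equivalent* if they behave alike on every set of $k$ secrets. If one of them discloses a view after $n$ observations, by what factor must $n$ be multiplied before the other is sure to do so? For every $2\le k\le K$, and up to a fixed additive error, the answer is of order $\log K/\log k$.

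For large $k$ we obtain the exact answer. Let $R$ be a fixed integer, let $k^{2R}\ll K\ll k^{2R+2}$, and understand disclosure as vanishing excess error. The worst-case factor is then as follows.

| Target of the attacker | Factor |
|---|---|
| the indistinguishability class of the secret | $R+1$ |
| a partition of these classes, with any number of blocks | $2R+1$ |
| a probabilistic view with $h$ values, $h\ge2$ fixed | $hR+1$ |

For instance, with $k=K^{1/5}$ the factor is 3 for the whole secret and 5 for a single Boolean property of it. The upper bounds hold for all priors, channels and $n$. The matching examples have a uniform prior and $n=1$. The threshold $k\approx\sqrt K$ in the first line comes from the approximate inclusion-exclusion of Linial and Nisan [11]. Our main contribution is the law below that threshold, and its dependence on the view.

Sections 2 and 3 fix notation and the model. Section 4 states the main results, and Sections 5 and 6 construct the matching examples. Section 7 discusses related work. Three technical proofs are in the Appendix.

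## 2 Notations and preliminary notions

Logarithms are in base 2, and $0^0=1$. For a nonnegative vector $x$ we write $|x|=\sum_s x_s$. For finitely many square-integrable random variables $X_w$,

$$\mathbb E\max_w X_w\le \max_w\mathbb E X_w+\Big(\sum_w \operatorname{Var}X_w\Big)^{1/2}.\tag{1}$$

To see this, bound the largest deviation from the mean by the Euclidean norm of all deviations, and apply Jensen's inequality.

The Bhattacharyya coefficient $\mathrm{BC}(p,p')=\sum_y\sqrt{p(y)p'(y)}$ is multiplicative over product distributions. It is an upper bound on $p\{y:p'(y)\ge p(y)\}$. The total variation distance between $p$ and $p'$ is at most $\sqrt{1-\mathrm{BC}(p,p')^2}$.

A function $\varphi$ of a nonnegative vector is *homogeneous* if $\varphi(cx)=c\varphi(x)$ for all $c\ge0$. It is *$k$-local* if it is a linear combination of homogeneous functions, each depending on at most $k$ coordinates.

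## 3 Formal set up

### 3.1 Basic definitions

Following [5], an *information hiding system* (IHS) consists of finite sets of states $\mathcal S$ and observables $\mathcal O$, a prior $\pi$ on $\mathcal S$, and a matrix whose row $p_s$ is a distribution on $\mathcal O$. A *view* is given by a finite set $\mathcal W$ and distributions $q(\cdot|s)$ on it. The state $S$ is drawn from $\pi$. Given $S=s$, the value $W\sim q(\cdot|s)$ and the observations $O_1,O_2,\ldots\sim p_s$ are independent. For a block $y\in\mathcal O^n$ we write $p_s(y)=\prod_i p_s(y_i)$.

The least probability of error in guessing $W$ from $O^n=(O_1,\dots,O_n)$ is $P_e^W(n)$, and $P^W_{succ}(n)=1-P_e^W(n)$.

States with equal rows are indistinguishable. Replacing each class $C$ of such states by one state, with prior $\pi(C)$ and $q(w|C)=\Pr(W=w\mid S\in C)$, does not change the law of $(W,O^n)$. *We assume throughout that this has been done*, and that all states have positive prior. So the rows are distinct, and $K=|\mathcal S|$ is the number of classes.

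A view is a *partition* if $W$ is a function of $S$. A partition of the original states that cuts through a class becomes a probabilistic view after the merging.

Since $S$ is identified in the limit, $P_e^W(\infty)=1-\sum_s\pi(s)\max_w q(w|s)$. Put

$$\ell(s,w)=\max_v q(v|s)-q(w|s)\in[0,1].$$

The *excess error* of a system $H$ is

$$\Delta_H(n)=P_e^W(n)-P_e^W(\infty)=\min_g\ \mathbb E\,\ell(S,g(O^n)).$$

It is non-increasing in $n$, and randomizing $g$ does not lower it. We write $\Delta_H(n;\mu)$ for the last minimum when $S\sim\mu$. As a minimum of linear functions, it is concave in $\mu$.

**Definition 1 (order).** The view $W=S$ has *order 1*. For $h\ge2$, a view has *order $h$* if it is a partition or if $|\mathcal W|\le h$.

### 3.2 Analyses that read k rows

**Definition 2 ($k$-equivalence).** Let $k\ge2$. Two IHS's $A$ and $B$ with the same states and prior are *$k$-equivalent* if, for every set $T$ of at most $k$ states, their submatrices on the rows $T$ can be turned into the same matrix by deleting zero columns, adding up proportional columns and permuting columns.

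In the language of [12], the two submatrices denote the same abstract channel. We always compare $A$ and $B$ on the same view.

**Lemma 1.** *If $A$ and $B$ are $k$-equivalent and $\varphi$ is $k$-local, then for every $n$ the sum $\sum_{y\in\mathcal O^n}\varphi\big((p_s(y))_{s\in\mathcal S}\big)$ has the same value in both systems.*

*Proof.* By linearity, assume that $\varphi$ is homogeneous and depends on a set $T$ of at most $k$ coordinates. For $n=1$, none of the three operations changes the sum. In general, the column of $y$ is the coordinatewise product of $n$ columns. With all factors but one fixed, $\varphi$ is a homogeneous function of the $T$-coordinates of the remaining factor. So we can pass from $A$ to $B$ one factor at a time. ∎

In particular, 2-equivalent systems have the same Chernoff informations and similarities, and the error bounds of [5] take the same values on them.

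## 4 Comparing error probabilities

In the next three statements $t,M,r\ge1$ and $n,R\ge0$ are integers, and

$$\beta=\binom r{R+1}\frac K{M^{R+1}}.$$

The first step is that agreement on $k$ rows implies approximate agreement on a number of rows of order $k^2$, for every view.

**Proposition 1.** *Let $A$ and $B$ be $k$-equivalent, and let $\mu$ be supported on at most $m$ states, where $32mt^3\le k^2$. Then, for every view,*
$$|\Delta_A(n;\mu)-\Delta_B(n;\mu)|\le2/\sqrt t.$$

The second step concerns a single system. Suppose that $n$ observations suffice whenever the attacker holds a shortlist of $Mt$ candidates. An attacker without a shortlist collects $r$ blocks of $n$ observations. Each block either multiplies the posterior probability of the true state by more than $M$, or serves about as well as it would with a shortlist. Except with probability $\beta$, the first case occurs at most $R$ times. The attacker does not know when it occurs, since this depends on the state. Reconciling the guesses from different blocks is what brings in the order of the view.

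**Proposition 2.** *Let $H$ have $K$ states. Let $\Phi$ be a concave function on priors such that $\Delta_H(n;\mu)\le\Phi(\mu)$ whenever $\mu$ is supported on at most $Mt$ states. Put $\delta=\Phi(\pi)+1/\sqrt t$.*

*(a) For every view, $\Delta_H(rn)\le\delta+R/r+\beta$.*

*(b) If the view has order $h$ and $r>hR$, then $\Delta_H(rn)\le\dfrac{hr}{r-hR}\,\delta+\dfrac rM+\beta$.*

Both propositions are proved in the Appendix. With $\Phi$ constant, Proposition 2 is an explicit error bound in terms of small subsystems. Together they give the following comparison.

**Theorem 1.** *Let $A$ and $B$ be $k$-equivalent, with at most $K$ states, and let $32Mt^4\le k^2$. For every view,*

$$\Delta_B(rn)\le\Delta_A(n)+\frac3{\sqrt t}+\frac Rr+\beta.\tag{2}$$

*If the view has order $h$ and $r>hR$, then also*

$$\Delta_B(rn)\le\frac{hr}{r-hR}\Big(\Delta_A(n)+\frac3{\sqrt t}\Big)+\frac rM+\beta.\tag{3}$$

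*Proof.* By Proposition 1 with $m=Mt$, the concave function $\Phi(\mu)=\Delta_A(n;\mu)+2/\sqrt t$ satisfies the hypothesis of Proposition 2 for $H=B$. ∎

Our main result says that the condition $r>hR$ cannot be weakened. It concerns sequences of instances with $K,k\to\infty$. An *instance* consists of two $k$-equivalent systems $A,B$ with at most $K$ states, a view of order $h$, and a number $n$. All of these may vary along the sequence, except for $h$.

**Theorem 2 (exact factor).** *Fix $h\ge1$, and let $K,k\to\infty$.*

*(a) Suppose that $k^{2R}=o(K)$ and $K=o(k^{2R+2})$, for a fixed integer $R\ge0$. Then*
$$\Delta_A(n)\to0\quad\text{implies}\quad\Delta_B\big((hR+1)n\big)\to0.$$
*There are instances with $\Delta_A(1)\to0$ and $\liminf\Delta_B(hR)>0$.*

*(b) Suppose that $L=\log K/(2\log k)\to\infty$ and $\log L=o(\log k)$, and fix $\gamma\in(0,1)$. Then*
$$\Delta_A(n)\to0\quad\text{implies}\quad\Delta_B\big(\lceil(1+\gamma)hL\rceil\, n\big)\to0.$$
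*There are instances with $\Delta_A(1)\to0$, $\liminf\Delta_B(0)>0$ and $\Delta_B(\lfloor(1-\gamma)hL\rfloor)=\Delta_B(0)-o(1)$.*

*For $h\ge2$ the views in these examples have $h$ values, and for $h=2$ they are partitions.*

*Proof of the implications.* (a) Fix $t$, and apply (3) with $M=\lfloor k^2/(32t^4)\rfloor$ and $r=hR+1$. Then $\beta\to0$ and $r/M\to0$, so $\limsup\Delta_B(rn)\le3hr/\sqrt t$. Now let $t$ grow.

(b) Take $t=\lceil\log k\rceil$, $M=\lfloor k^2/(32t^4)\rfloor=k^{2-o(1)}$, $r=\lceil(1+\gamma)hL\rceil$ and $R=\lfloor(1+\gamma/2)L\rfloor$. The factor $hr/(r-hR)$ is bounded, and $r/M\to0$. Since $K=k^{2L}$,
$$\beta\le2^rk^{2L}M^{-(1+\gamma/2)L}=k^{-(\gamma-o(1))L}\to0.$$
Again (3) applies. ∎

The examples are supplied at the end of Section 6. If constants are ignored, no assumption on the view or on the growth of $k$ is needed.

**Theorem 3 (all $k$, all views).** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ such that the following holds for all $2\le k\le K$.*

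*(a) If $A$ and $B$ are $k$-equivalent with $K$ states, then $\Delta_B(rn)\le\Delta_A(n)+\varepsilon$ for every view, every $n$ and every integer $r\ge C\log K/\log k$.*

*(b) There are such $A$ and $B$ where one observation of $A$ identifies the state with error probability at most $\varepsilon$, while in $B$ every view satisfies $P^W_{succ}(n)\le P^W_{succ}(0)+\varepsilon$ for all $n\le c\log K/\log k$.*

*Proof of (a).* Put $\lambda=\log K/\log k\ge1$ and $t=\lceil81/\varepsilon^2\rceil$. Choose $k_0\ge32t^4$ with $2^{10/\varepsilon}/k_0^2\le\varepsilon/3$.

For $k\ge k_0$, apply (2) with $M=k$, $R=\lceil3\lambda\rceil-1$ and $r=\lceil9\lambda/\varepsilon\rceil$. Both $3/\sqrt t$ and $R/r$ are at most $\varepsilon/3$. So is $\beta$, because $\beta\le2^rk^{-2\lambda}\le(2^{10/\varepsilon}/k^2)^\lambda$. Larger $r$ are covered by monotonicity.

For $k<k_0$, pairs suffice. By Lemma 1, the Bhattacharyya coefficient $\mathrm{BC}(s,u)$ of the laws of $n$ observations in states $s$ and $u$ is the same in both systems. Let $\hat S$ be a maximum likelihood estimate from $rn$ observations of $B$. Then $\Pr(\hat S=u\mid S=s)\le\mathrm{BC}(s,u)^r$. Hence $\mathrm{BC}(S,\hat S)\ge1-\varepsilon^2/8$, except with probability at most $Ke^{-r\varepsilon^2/8}$.

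The attacker simulates $n$ observations of $A$ in state $\hat S$ and applies the optimal guessing function of $A$. Outside the exceptional event, the simulated law is within $\varepsilon/2$ in total variation of the law in state $S$. Thus any $r\ge8\varepsilon^{-2}\ln(2K/\varepsilon)$ works. This threshold is $O_\varepsilon(\lambda)$, since $k<k_0$. ∎

Part (b) is proved in Section 5.

**Remark 1.** The best upper bound on $\Delta_A(n)$ that can be derived from the abstract channels on $k$ rows is the supremum of $\Delta_B(n)$ over all $B$ that are $k$-equivalent to $A$. Theorems 2 and 3 determine how late, in the worst case, this bound detects a disclosure. We do not claim that the supremum can be computed efficiently.

## 5 Example 1: sparse datasets with the same subtables

We use the dataset model of [5, Section 6]. The states are the records of a table, the prior is uniform, and an observation is a uniformly chosen non-null attribute of the target record. When all records have equally many non-null attributes, the similarity of two records is the fraction of these that they share.

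For the rest of the paper, $\theta\in(0,1/4]$ is rational and $\xi_0=\theta/k^2$. The examples rest on two distributions for the popularity of an attribute. Under the first, most observed attributes belong to one record alone. Under the second, they are typically shared by at least a fraction $\xi_0$ of the records.

**Lemma 2.** *There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,1]$, with rational atoms and weights and equal moments up to degree $k$, such that $\nu_0(\{0\})>1-4\theta$ and $\nu_1$ is supported in $[\xi_0,1]$.*

The proof is in the Appendix. We also need a criterion for a system to hide all views at once.

**Lemma 3.** *Let the prior be uniform on $K$ states. Suppose that the attacker's data have law $p_*(y)X_s(y)/\zeta_s$ in state $s$, where under the distribution $p_*$ the $X_s$ are pairwise independent indicators with means $\zeta_s\ge\zeta>0$. Then every view is guessed with probability at most $P^W_{succ}(0)+(K\zeta)^{-1/2}$.*

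*Proof.* The optimal success probability is $\mathbb E_*\max_wZ_w$, where $Z_w=K^{-1}\sum_sq(w|s)X_s/\zeta_s$. We have $\mathbb E_*Z_w=\Pr(W=w)$ and $\sum_w\operatorname{Var}Z_w\le K^{-2}\sum_s1/\zeta_s\le1/(K\zeta)$. Apply (1). ∎

**Theorem 4.** *For all $2\le k\le K$ there are $k$-equivalent datasets $A,B$ with $K$ records such that:*

1. *on any $k$ records the two tables coincide, up to the order of the columns and to null columns;*
2. *in both, any two distinct records have similarity less than $4\theta$;*
3. *in $A$, one observation identifies the record with error probability less than $4\theta$;*
4. *in $B$, for every view and every $n$, $\ P^W_{succ}(n)\le P^W_{succ}(0)+(K\xi_0^{\,n})^{-1/2}$.*

*Proof.* For a finite set $G$, a probability measure $\nu$ on $[0,1]$ and a nonempty $V\subseteq G$, put
$$a_\nu(V)=\int\xi^{|V|-1}(1-\xi)^{|G|-|V|}\,d\nu(\xi).$$
The binomial theorem gives, for $\emptyset\ne U\subseteq T\subseteq G$,

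$$\sum_{V:\,V\cap T=U}a_\nu(V)=\int\xi^{|U|-1}(1-\xi)^{|T|-|U|}\,d\nu(\xi).\tag{4}$$

Take $G=\mathcal S$, with $\nu=\nu_0$ for $A$ and $\nu=\nu_1$ for $B$. Let $D$ be a common denominator of all the numbers $a_{\nu_0}(V)$ and $a_{\nu_1}(V)$. For each $V$, the table has $Da_\nu(V)$ attributes that equal 1 on $V$ and are null elsewhere. By (4), each record has $D$ non-null attributes.

For $|T|\le k$ the right side of (4) is the same for $\nu_0$ and $\nu_1$. This gives item 1 and $k$-equivalence. The similarity of two records is $\int\xi\,d\nu_1=\int\xi\,d\nu_0<4\theta$. This gives item 2 and shows that the rows are distinct.

After merging equal columns, an observation in state $s$ is produced as follows. Draw $\xi\sim\nu$, and output a set $V$ that contains $s$ and contains every other state independently with probability $\xi$. In $A$ we get $V=\{s\}$ with probability greater than $1-4\theta$, which is item 3.

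In $B$, help the attacker by revealing the values $\xi^{(1)},\dots,\xi^{(n)}\ge\xi_0$, which are independent of the state. Under $p_*$, let each state belong to $V_i$ with probability $\xi^{(i)}$, all independently. Lemma 3 applies with $X_s=\mathbf 1[s\in V_1\cap\dots\cap V_n]$ and $\zeta=\xi_0^n$. This is item 4. ∎

*Proof of Theorem 3(b).* Take $\theta=1/\lceil4/\varepsilon\rceil$ and $1/c=2+\log\frac1{\theta\varepsilon^2}$. The case $n=0$ is trivial. For $1\le n\le c\log K/\log k$ we have $\varepsilon^{-2}\xi_0^{-n}\le k^{n/c}\le K$, and Theorem 4 applies. ∎

Both datasets are $(4\theta,\delta)$-sparse in the sense of [5], for every $\delta>0$. So no notion of sparsity based on $k$-record subtables can predict the number of attributes needed for re-identification better than within a factor of order $\log K/\log k$.

## 6 Example 2: views that are harder to assess than the secret

In the second example the states are divided into $h$ groups, and each observation concerns one group chosen at random. In $A$ it reveals whether the secret lies in that group. In $B$ it only thins out the candidates within the group, and the posterior weight of the group barely moves while many candidates remain. Each group can therefore absorb $R$ observations of its own.

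Let $b(n,R)$ be the probability that no bin receives more than $R$ balls, when $n$ balls are thrown independently and uniformly into $h$ bins. Put $\xi_1=\theta\xi_0=\theta^2/k^2$.

**Theorem 5.** *Let $h,k\ge2$, and let $K$ be a positive multiple of $h$. There are $k$-equivalent systems $A,B$ with $K$ equiprobable states, and a view with $h$ values, such that $\Delta_A(1)\le\theta$, $\Delta_B(0)=\frac1{h(h-1)}$ and, for all $n,R\ge0$,*

$$\Delta_B(n)\ge\frac{b(n,R)-4n\theta}{h(h-1)}-\big(K\xi_1^{R}\big)^{-1/2}.$$

*For $h=2$ the view is a partition.*

*Proof.* Divide $\mathcal S$ into groups $G_1,\dots,G_h$ of equal size. For $s\in G_j$, let $W$ be uniform on $\{1,\dots,h\}\setminus\{j\}$. Then $P^W_{succ}(0)=1/h$, the limit success probability is $1/(h-1)$, and $\ell(s,w)=\mathbf 1[s\in G_w]/(h-1)$.

Let $\nu_A$ and $\nu_B$ be the images of $\nu_1$ and $\nu_0$, *in this order*, under the map $\xi\mapsto\xi_1+(1-\xi_1)\xi$. The map is affine, so the moments up to degree $k$ still agree. Both measures are supported in $[\xi_1,1]$. Moreover, $\nu_A$ is supported in $[\xi_0,1]$, and $\nu_B(\{\xi_1\})>1-4\theta$.

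For $\nu=\nu_A$ or $\nu_B$, an observation in state $s$ is a pair $(j,V)$ with $V\subseteq G_j$. Draw $j$ uniformly and, independently, $\xi\sim\nu$.

- If $s\in G_j$, then $V$ contains $s$, and contains each other element of $G_j$ independently with probability $\xi$.
- If $s\notin G_j$, then with probability $\xi_1/\xi$ the set $V$ is formed by including each element of $G_j$ independently with probability $\xi$. Otherwise $V=\emptyset$.

With $a_\nu$ taken relative to $G_j$, we have, for $V\neq\emptyset$,

$$h\,p_s(j,V)=\begin{cases}\mathbf 1[s\in V]\,a_\nu(V)&\text{if }s\in G_j,\\ \xi_1\,a_\nu(V)&\text{if }s\notin G_j.\end{cases}$$

Since $\nu$ has mean less than 1, $a_\nu(\{s\})>0$. So the column $(j,\{s\})$ distinguishes row $s$ from all the others.

*Equivalence.* Fix $T$ with $|T|\le k$, and collect the columns according to $j$ and $U=V\cap T$. Suppose first that $U\ne\emptyset$. On $T$, these columns are multiples of the vector that is 1 on $U$, is $\xi_1$ on $T\setminus G_j$, and is 0 elsewhere. By (4), applied to $T\cap G_j$, their sum is the same in $A$ and $B$.

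If $U=\emptyset$, the columns are multiples of the indicator of $T\setminus G_j$. Their sum is then also the same in $A$ and $B$, because every row gives total mass $1/h$ to each $j$.

*The attack on $A$.* If $V=\emptyset$, guess $j$. Otherwise guess any other value. A loss can occur only if $S\notin G_j$ and $V\ne\emptyset$. This has probability at most $\xi_1/\xi_0=\theta$.

*The bound for $B$.* Reveal to the attacker all $n$ pairs $(j,\xi)$, which are independent of the state. With probability at least $b(n,R)-4n\theta$, every $\xi$ equals $\xi_1$ and every group $j$ is drawn $n_j\le R$ times. Condition on such an outcome.

Under $p_*$, let each observed set contain each element of its group with probability $\xi_1$, all independently. For $s\in G_j$, let $X_s$ indicate that $s$ lies in all the $n_j$ sets observed for $G_j$. The law of the observations in state $s$ is $p_*X_s/\xi_1^{n_j}$. By Lemma 3, the conditional excess error is at least $\frac1{h(h-1)}-(K\xi_1^R)^{-1/2}$. For the other outcomes it is nonnegative. Averaging gives the claim. ∎

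*Proof of Theorem 2: the examples.* For $h=1$ use Theorem 4 with $W=S$, noting that $\xi_0\ge\xi_1$. For $h\ge2$ use Theorem 5 with $h\lfloor K/h\rfloor$ states.

In case (a), let $\theta\to0$ so slowly that $K\xi_1^R=\theta^{2R}K/k^{2R}\to\infty$. Then $\Delta_A(1)\to0$. For $h=1$ we get $\Delta_B(R)\to1$. For $h\ge2$ the claim follows from $b(hR,R)\ge h^{-hR}$.

In case (b), take $\theta=1/\lceil L^2\rceil=k^{-o(1)}$, $R=\lfloor(1-\gamma/2)L\rfloor$ and $n=\lfloor(1-\gamma)hL\rfloor$. Then $n\theta\to0$ and $K\xi_1^R\ge k^{(\gamma-o(1))L}\to\infty$. For $h=1$ we have $n\le R$. For $h\ge2$, Chebyshev's inequality gives $b(n,R)\to1$. In both cases $\Delta_B(n)=\Delta_B(0)-o(1)$. ∎

## 7 Conclusion

Reading $k$ rows at a time reduces the worst-case uncertainty about the number of observations from a factor of order $\log K$ to one of order $\log K/\log k$, and no further. A constant factor requires polynomially many rows. In the ranges of Theorem 2, the exact factor depends on the kind of view.

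Pairwise bounds for multiple hypotheses, related to those of [5], appear in [2,9,15]. Chernoff information governs the rate of convergence of a large family of leakage measures [17]. Park and Lee [13] study the optimal exponent of the excess risk in general Bayesian decision problems. Such exponents describe a fixed system as $n\to\infty$, and do not locate the moment of disclosure. For two hypotheses, the sample complexity is characterised up to constants in [14]. Torgersen [18] gives a general account of the comparison of experiments.

The closest earlier work is approximate inclusion-exclusion [11,8], together with its cryptographic counterpart, bounded indistinguishability [4]. Linial and Nisan show that the $k$-wise intersections of $K$ events determine the probability of their union asymptotically when $k\gg\sqrt K$. For smaller $k$ they determine it only within a factor of order $K/k^2$. The case $h=1$, $R=0$ of Theorem 2(a) is essentially their result, and Theorem 4 carries their obstruction over to repeated observations. We know of no earlier counterpart of Theorems 1 and 5, or of the factor $hR+1$.

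Several tools are borrowed. Lemma 2 is a variant of Špalek's dual polynomial for OR [16]. Lemma 3 is the usual second moment argument for testing problems, as in [1]. The proof of Proposition 1 samples by an exponential race, as in [10]. It was suggested by quantum minimum finding [7] and the polynomial method [3]. The first step in the proof of Proposition 2 is a soft covering estimate in the style of [19,6], and its treatment of $h\ge2$ is a Helly-type argument.

Some questions remain. Our examples have $n=1$, and we do not know whether the exact factor is smaller when $n$ is required to be large. We also have not determined the leading constant for bounded $k$.

## A Appendix

### A.1 Proof of Proposition 1

Let $T$ be the support of $\mu$. For $x\in[0,\infty)^T$ put $F(x)=\max_w\sum_sx_sq(w|s)$. In either system, the success probability under $\mu$ is $\sum_yF(x(y))$, where $x_s(y)=\mu(s)p_s(y)$ and $\sum_y|x(y)|=1$. The limit success probability is the same in both. By Lemma 1, it is enough to find a $k$-local function $\tilde F$ with

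$$F(x)\le\tilde F(x)\le F(x)+2|x|/\sqrt t.\tag{5}$$

*A polynomial.* The hypothesis gives $k\ge2t$. So $d=\lfloor k/(2t)\rfloor\ge k/(4t)$, and $d^2\ge2mt$. Let $T_d$ be the Chebyshev polynomial of degree $d$. It satisfies $T_d(1)=1$, $T_d'(1)=d^2$ and $|T_d|\le1$ on $[-1,1]$. Hence
$$f(z)=\frac{1-T_d(1-2z)}{2d^2z}$$
is a polynomial of degree $d-1$, with $f(0)=1$ and $|f(z)|\le1/(d^2z)$ on $(0,1]$. The polynomial $P(j)=f(j/m)^2$ is nonnegative, has degree $2d-2$, and satisfies

$$P(0)=1,\qquad\sum_{j=1}^{m-1}P(j)\le\frac{2m^2}{d^4}\le\frac1{2t^2}.\tag{6}$$

*Races.* In a race, draw independent standard exponential variables $E_s$ for $s\in T$. Order the states by decreasing $x_s/E_s$, breaking ties by a fixed order. The rank of a state is the number of states ahead of it. The ranks form a permutation of $0,\dots,|T|-1$. For $x\ne0$, the winner has distribution $x/|x|$.

Run $t$ independent races, with rank functions $\mathrm{rk}_1,\dots,\mathrm{rk}_t$. Define
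$$\psi(s_1,\dots,s_t)=\max_w\frac1t\sum_{i=1}^tq(w|s_i)\in[0,1],$$
$$\tilde F(x)=|x|\ \mathbb E\sum_{(s_1,\dots,s_t)\in T^t}\psi(s_1,\dots,s_t)\prod_{i=1}^tP(\mathrm{rk}_i(s_i)).$$

*Locality.* Fix the exponential variables. Then $\mathrm{rk}_i(s)$ is a sum of indicators. Each depends on $x_s$ and one other coordinate, and is invariant under positive scaling of $x$. So the product expands into scale-invariant terms that depend on at most $t(2d-1)$ coordinates each. Multiplying by $|x|=\sum_sx_s$ gives homogeneous terms in at most $t(2d-1)+1\le k$ coordinates. Taking expectations term by term shows that $\tilde F$ is $k$-local.

*Accuracy.* The case $x=0$ is trivial, so let $x\neq0$. The tuple of winners has weight 1 in the sum. By (6), the other tuples have nonnegative weights, of total at most $(1+\frac1{2t^2})^t-1\le1/t$.

The winners are independent samples from $x/|x|$. For them, the averages in the definition of $\psi$ have means $\sum_sx_sq(w|s)/|x|$, and their variances add up to at most $1/t$. By Jensen's inequality and (1), the expectation of $\psi$ at the winners lies between $F(x)/|x|$ and $F(x)/|x|+1/\sqrt t$. This proves (5). ∎

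### A.2 Proof of Proposition 2

For a prior $\mu$ and a block $y\in\mathcal O^n$, put $p_\mu(y)=\sum_s\mu(s)p_s(y)$. Say that $y$ is *loud* for $s$ under $\mu$ if $p_s(y)>Mp_\mu(y)$, and *quiet* otherwise. Let $\chi_\mu(s,y)$ be the indicator of being quiet.

**Step 1: a guess for quiet blocks.** We claim that for every $\mu$ there is a guessing function $g_\mu$ with

$$\sum_{s,y}\mu(s)\,p_s(y)\,\chi_\mu(s,y)\,\ell(s,g_\mu(y))\le\Phi(\mu)+1/\sqrt t.\tag{7}$$

Let $\hat\mu$ be the empirical distribution of $Mt$ independent draws from $\mu$. Fix $y$. For a distribution $\sigma$ on states, put
$$Q_w(\sigma)=\sum_s\sigma(s)\,p_s(y)\,\chi_\mu(s,y)\,q(w|s).$$
Define $Q^*(\sigma)$ in the same way, with $\max_vq(v|s)$ in place of $q(w|s)$. Let $g_\mu(y)$ maximize $Q_w(\mu)$. Since $\sum_wq(w|s)^2\le1$,
$$\sum_w\operatorname{Var}Q_w(\hat\mu)\le\frac1{Mt}\sum_s\mu(s)\,p_s(y)^2\chi_\mu(s,y)\le\frac{p_\mu(y)^2}t.$$
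Both $Q_w$ and $Q^*$ are linear, and $\mathbb E\hat\mu=\mu$. So (1) gives
$$Q^*(\mu)-\max_wQ_w(\mu)\le\mathbb E\Big[Q^*(\hat\mu)-\max_wQ_w(\hat\mu)\Big]+\frac{p_\mu(y)}{\sqrt t}.$$

Now sum over $y$. The left side becomes the left side of (7). The bracket equals $\min_w\sum_s\hat\mu(s)p_s(y)\chi_\mu(s,y)\ell(s,w)$. As $\ell\ge0$, its sum over $y$ is at most $\Delta_H(n;\hat\mu)\le\Phi(\hat\mu)$. Concavity gives $\mathbb E\Phi(\hat\mu)\le\Phi(\mu)$, and (7) follows.

Split the $rn$ observations into blocks $Y_1,\dots,Y_r$, and let $\pi_j$ be the posterior after $j$ blocks. Loudness of block $j$ is always understood under $\pi_{j-1}$. Put
$$w_j=g_{\pi_{j-1}}(Y_j),\qquad e_j(s)=\chi_{\pi_{j-1}}(s,Y_j)\,\ell(s,w_j).$$
Apply (7) conditionally on the earlier blocks. Since $\mathbb E\pi_{j-1}=\pi$ and $\Phi$ is concave,

$$\mathbb E\,e_j(S)\le\delta\qquad(1\le j\le r).\tag{8}$$

**Step 2: few blocks are loud.** Call a state *regular* if at most $R$ blocks are loud for it. The attacker can compute which states are regular, as well as all the numbers $e_j(s)$. We claim that

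$$\Pr(S\text{ is not regular})\le\beta.\tag{9}$$

Condition on $S=s$, and put $\Lambda_j=p_s(Y_j)/p_{\pi_{j-1}}(Y_j)$. By Bayes' rule, $\pi(s)\prod_j\Lambda_j=\pi_r(s)\le1$. Given the earlier blocks, the expectation of $1/\Lambda_j$ is $\sum_{y:\,p_s(y)>0}p_{\pi_{j-1}}(y)\le1$. So, for a fixed set $J$ of $R+1$ indices, $Z_J=\prod_{j\notin J}1/\Lambda_j$ has expectation at most 1.

If all blocks in $J$ are loud for $s$, then $Z_J\ge\pi(s)M^{R+1}$. By Markov's inequality this has probability at most $1/(\pi(s)M^{R+1})$. Multiplying by $\pi(s)$ and summing over $s$ and $J$ gives (9).

**Step 3: part (a).** Output $w_j$ for a uniformly random $j$. If $S$ is regular, the average loss is at most $R/r+\frac1r\sum_je_j(S)$. Conclude by (8) and (9).

**Step 4: part (b), for $h\ge2$.** Put
$$u(s)=\frac h{r-hR}\sum_je_j(s),$$
and call $j$ *bad* for $s$ if $\ell(s,w_j)>u(s)$. A bad block is either loud for $s$ or satisfies $e_j(s)>u(s)$. Fewer than $(r-hR)/h$ blocks are of the second kind; if $u(s)=0$ there are none. Thus a regular state has fewer than $r/h$ bad blocks. For any $h$ or fewer regular states, some block is therefore bad for none of them.

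We claim that a single value $w$ satisfies $\ell(s,w)\le u(s)$ for all regular $s$.

- Let $|\mathcal W|\le h$, and suppose that the claim fails. Choose for each $w$ a regular state that violates the inequality. Some block $j$ is bad for none of these states, which contradicts the choice made for $w=w_j$.
- Let $W$ be a partition. Only regular states with $u(s)<1$ impose a constraint. For any two of them there is a block $j$ that is bad for neither, so both have view value $w_j$. Hence they all have the same value, which we take as $w$.

The attacker outputs such a $w$. By (8) and (9), the expected loss is at most $\beta+\mathbb Eu(S)\le\beta+hr\delta/(r-hR)$.

**Step 5: part (b), for $h=1$.** Here $W=S$. Output $w_j$ for $j$ uniform in $\{R+1,\dots,r\}$.

Let $\mathcal E_j$ be the event that $S\in\{w_1,\dots,w_{j-1}\}$ and block $j$ is loud for $S$. Loudness forces $\pi_{j-1}(S)<1/M$. Conditioning on the first $j-1$ blocks therefore gives $\Pr(\mathcal E_j)\le r/M$.

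Call $j$ a *miss* if $w_j\ne S$. The number of quiet misses is $\sum_je_j(S)$. If $S$ is regular, then
$$\#\{\text{misses }j>R\}\le\sum_{j=1}^re_j(S)+\sum_{j>R}\mathbf 1[\mathcal E_j].$$
Indeed, if one of the first $R$ blocks is not a miss, then $\mathcal E_j$ holds for every loud block $j>R$. If instead the first $R$ blocks are all misses, the inequality follows because there are at most $R+\sum_je_j(S)$ misses in total.

Divide by $r-R$ and take expectations. By (8) and (9), the error probability is at most $r\delta/(r-R)+r/M+\beta$. ∎

### A.3 Proof of Lemma 2

The $2k$-th finite difference of a polynomial of degree less than $2k$ vanishes. Hence every polynomial $Q$ of degree less than $k$ satisfies
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}Q(j^2)=0.$$
Let $P$ have degree at most $k$, and take $Q(z)=(P(z)-P(\theta))/(z-\theta)$. For $1\le j\le k$ put
$$c_j=\frac{2\theta}{j^2-\theta}\cdot\frac{\binom{2k}{k+j}}{\binom{2k}k},$$
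and let $c_o$ and $c_e$ be the sums of the $c_j$ over odd and even $j$. The identity becomes
$$P(0)+\sum_{j\text{ odd}}c_jP(j^2)=(1+c_o-c_e)\,P(\theta)+\sum_{j\text{ even}}c_jP(j^2).$$
Since $\sum_{j\ge1}1/(j^2-\frac14)=2$, we have $c_o+c_e<4\theta\le1$. So all coefficients are nonnegative, and on each side they add up to $1+c_o$.

Divide the coefficients by $1+c_o$ and the nodes by $k^2$. The left side defines $\nu_0$ and the right side defines $\nu_1$. Their atoms and weights are rational, and their moments agree up to degree $k$. Finally, $\nu_0(\{0\})=1/(1+c_o)>1-4\theta$, and the least atom of $\nu_1$ is $\theta/k^2=\xi_0$. ∎
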